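\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On likelihood ratio monotonicity of coherent systems\\ in the scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a coherent system of $n\geq2$ independent components with lifetimes
$X_i\sim F_i(\lambda_it)$, where the $F_i$ are absolutely continuous. We determine
all systems and baseline distributions for which every decrease of the parameters
$\lambda_i$ increases the system lifetime in the likelihood ratio order. This
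happens if and only if the system is $k$-out-of-$n$ and the baselines are
log-concave on the logarithmic scale, share a finite tail index, and satisfy one
or two explicit inequalities. We apply the results to generalized beta and
generalized gamma baselines. For the latter, improving one component of a parallel
system gives likelihood ratio ordering only if that component becomes a best one,
and this condition is not sufficient for the second largest order statistic.
\end{abstract}

\section{Introduction}

Suppose that the components of a system have independent lifetimes
$X_i\sim F(\lambda_it)$, $i=1,\ldots,n$. Replacing $\lambda_1$ by a smaller value
$\lambda_1^*$ improves the first component, and the system improves in the usual
stochastic order. \citet[Theorems 4.2, 4.6 and 4.7]{KT} gave conditions on $F$
under which a parallel system with two types of components improves in the
likelihood ratio order. All three theorems assume that
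\begin{equation}\label{eq:min}
\lambda_1^*=\min(\lambda,\lambda_1,\lambda_1^*),
\end{equation}
where $\lambda$ is the parameter of the unchanged components. Thus the improved
components have to end up at least as good as the rest. In this paper we ask when
such a restriction can be removed. For which systems and which baselines does
\emph{every} improvement of the scale parameters increase the system lifetime in
the likelihood ratio order?

Several sufficient conditions for comparisons of this kind are known. \citet{LNS}
proved that the order statistics of two samples of independent variables are
likelihood ratio ordered if each member of the first sample is smaller in that
order than each member of the second. In the scale model this requires
$\max_i\lambda_i^*\leq\min_i\lambda_i$. A merely componentwise comparison need not
give even hazard rate ordering of parallel systems; see \citet{BEP}. \citet{Wang}
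obtained likelihood ratio ordering of parallel systems in the scale model from the
$q$-larger order of the parameters, under conditions on the baseline. For the
proportional odds model, which contains the log-logistic scale model, Theorems 3.2
and 3.5 of \citet{KHN} yield likelihood ratio ordering of series systems with two
types of components, without a restriction like \eqref{eq:min}. We know of no
earlier characterization of the systems or baselines for which no restriction is
needed.

Theorem \ref{th:main} gives this characterization for coherent systems with
$n\geq2$ independent, absolutely continuous components, whose baselines may
differ. Only $k$-out-of-$n$ systems can have the property. A parallel system has
it exactly when there is a finite $\gamma>0$ such that each baseline variable
$X\sim F$, with density $f$, satisfies three conditions: $\log X$ has a
log-concave density, $tf(t)/\bar F(t)\to\gamma$ as $t\to\infty$, and
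$t^{1+\gamma}f(t)/F^2(t)$ decreases on the support. For a series system the same
conditions are imposed on $1/X$. For the remaining $k$-out-of-$n$ systems, the two
sets of conditions together are necessary and sufficient. The log-logistic and
half-Cauchy distributions satisfy both sets. Generalized gamma distributions never
satisfy the first, and for them we show that \eqref{eq:min} is necessary in the
two-component theorem of \citet{KT}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:one} gives exact
criteria, under regularity assumptions, for changing a single component while the
others may be dependent. The characterization is proved in Section \ref{sec:sys}
and applied to particular baselines in Section \ref{sec:app}.

\section{Basic definitions}\label{sec:def}

The words increasing and decreasing are meant in the weak sense. All baseline
distributions are absolutely continuous and concentrated on $(0,\infty)$.

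\begin{definition}
For random variables $X,Y$ with densities $f_X,f_Y$, we write $X\leq_{lr}Y$ if the
densities can be chosen so that $f_Y/f_X$ is increasing on $\{f_X+f_Y>0\}$.
\end{definition}

An equivalent condition is that, for all $x<y<z$,
\begin{equation}\label{eq:int}
P(y<X\leq z)\,P(x<Y\leq y)\leq P(x<X\leq y)\,P(y<Y\leq z).
\end{equation}
The order is transitive and is preserved under weak convergence
\citep[Theorem 1, Remark 3 and Lemma 6]{DM}. We also use three standard facts
\citep[Section 1.C]{SS}. The order is preserved by increasing transformations and
reversed by decreasing ones. It implies that $P(Y>x)/P(X>x)$ is increasing.
Finally, an absolutely continuous $Z$ satisfies $Z\leq_{lr}Z+s$ for all $s>0$ if
and only if it has a log-concave density.

A \emph{coherent system} is an increasing function $\tau:\{0,1\}^n\to\{0,1\}$ that
depends on each argument. Its lifetime is $\max_K\min_{i\in K}X_i$, where $K$ runs
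over the minimal path sets. A \emph{minor} is a nonconstant system obtained by
fixing the states of some components and discarding those that become irrelevant.
The symmetric systems are the $k$-out-of-$n$ systems, whose lifetimes are the
order statistics $X_{1:n}\leq\cdots\leq X_{n:n}$.

\begin{definition}
Let $T_{\bm\lambda}$ be the lifetime of a coherent system with independent
components $X_i\sim F_i(\lambda_it)$. The system is \emph{lr-monotone} for the
baselines $F_1,\ldots,F_n$ if
\[
0<\lambda_i^*\leq\lambda_i,\ i=1,\ldots,n\quad\Rightarrow\quad
T_{\bm\lambda}\leq_{lr}T_{\bm\lambda^*}.
\]
\end{definition}

We work on the logarithmic scale. For $X\sim F$, let $p$, $q=1-p$ and $g$ be the
distribution function, survival function and density of $Z=\log X$, and put
\[
\psi=g/p,\qquad \mu=g/q,\qquad \phi=-g'/g .
\]
At $x=\log t$ we have $\psi(x)=tr(t)$ and $\mu(x)=th(t)$, where $r$ and $h$ are the
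reverse hazard rate and the hazard rate of $F$. Note that
\begin{equation}\label{eq:der}
\psi'=-\psi(\psi+\phi),\qquad \mu'=\mu(\mu-\phi).
\end{equation}

We write $F\in\cL$ if $g$ is log-concave. In that case, on the interior of its
support, $g$ is positive and locally Lipschitz, $\phi$ (defined with the right
derivative) and $\mu$ are increasing, and $\psi$ is decreasing. We call
$\gamma_F=\sup\mu$ and $\delta_F=\sup\psi$ the \emph{upper} and \emph{lower
indices} of $F$. They lie in $(0,\infty]$, and \eqref{eq:der} gives
\begin{equation}\label{eq:bds}
-\delta_F\leq-\psi\leq\phi\leq\mu\leq\gamma_F .
\end{equation}
If $\gamma_F<\infty$, then $q>0$ everywhere and $q(x+y)/q(y)\to e^{-\gamma_Fx}$ as
$y\to\infty$. Since a log-concave density vanishes at infinity, $\psi(x)\to0$ as
$x\to\infty$.

\begin{definition}
Let $0<\gamma<\infty$ and $F\in\cL$. We write
\begin{itemize}
\item[a)] $F\in\cP_\gamma$ if $\gamma_F=\gamma$ and $2\psi+\phi\geq\gamma$,
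\item[b)] $F\in\cS_\gamma$ if $\delta_F=\gamma$ and $2\mu-\phi\geq\gamma$,
\end{itemize}
the inequalities being required on the interior of the support.
\end{definition}

The first inequality says that $t^{1+\gamma}f(t)/F^2(t)$ decreases, and the second
that $t^{1-\gamma}f(t)/\bar F^2(t)$ increases. Both are equalities for the
log-logistic distribution $F(t)=t^\gamma/(1+t^\gamma)$.

These classes are invariant under changes of scale. Two other transformations,
applied to all components, preserve lr-monotonicity. The \emph{power
transformation} $X\mapsto X^c$, $c>0$, maps $\cP_\gamma$ and $\cS_\gamma$ onto
$\cP_{\gamma/c}$ and $\cS_{\gamma/c}$. The \emph{reflection} $X\mapsto1/X$
interchanges maxima and minima, the two indices, and the classes $\cP_\gamma$ and
$\cS_\gamma$.

\section{Likelihood ratio ordering results for one component}\label{sec:one}

Single out a component with log-lifetime $Z+s$, where $s=-\log\lambda$ and
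$e^Z\sim F$. Let $A\leq B$ be the log-lifetimes of the system when this component
is, respectively, failed from the start and permanently working. The log-lifetime
of the system is then
\[
Y_s=\max\{A,\min\{Z+s,B\}\}.
\]
In this section $(A,B)$ is any ordered pair independent of $Z$, with marginal
densities $g_A$ and $g_B$. We also allow $B=\infty$, $g_B=0$, which describes a
component in parallel with the rest. We say that $Y_s$ is \emph{lr-increasing} if
$Y_{s_1}\leq_{lr}Y_{s_2}$ whenever $s_1<s_2$.

Let $D(x)=P(A\leq x<B)$, the Birnbaum importance of the component. Where $D>0$,
put
\[
a=g_A/D,\qquad b=g_B/D .
\]
Since $P(Y_s>x)=P(A>x)+q(x-s)D(x)$ and $D'=g_A-g_B$, the density of $Y_s$ is
\begin{equation}\label{eq:dens}
DM,\qquad\text{where}\quad M=pa+qb+g .
\end{equation}
Here and in the rest of this section, $p,q,g,\phi$ are evaluated at $x-s$, and
$a,b,D$ at $x$, unless an argument is shown.

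We begin with a necessary condition, obtained by making the component very weak.

\begin{lemma}\label{lem:nec}
Let $F\in\cL$, and let $J$ be a nonempty open interval on which $g_A,g_B$ are
continuous and $g_A,D$ are positive. If $Y_s$ is lr-increasing, then
$\gamma=\gamma_F$ is finite and
\[
R_+(x)=e^{-\gamma x}\,\frac{\gamma+b-a}{a}
\]
is increasing on $J$.
\end{lemma}

\begin{proof}
Since $Y_s\to A$ as $s\to-\infty$, we have $A\leq_{lr}Y_s$ for every $s$. Hence
$q(x-s)D(x)/P(A>x)$ is increasing on $J$. Fix $x_1<x_2$ in $J$. As $s$ is
arbitrary, there is $c>0$ such that $q(y+x_2-x_1)\geq cq(y)$ for all $y$. Therefore
$q>0$ everywhere and, because $\mu$ increases, $(x_2-x_1)\mu(y)\leq-\log c$. Thus
$\gamma<\infty$.

By \eqref{eq:dens}, the ratio of the densities of $Y_s$ and $A$ is
\[
1+q(x-s)\,\frac{\mu(x-s)+b-a}{a}.
\]
For large $-s$ it is continuous on $[x_1,x_2]$, and hence increasing there.
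Subtract $1$, divide by $q(-s)$ and let $s\to-\infty$. This gives
$R_+(x_1)\leq R_+(x_2)$.
\end{proof}

For sufficiency we use the classical fact that a family with increasing score
functions has monotone likelihood ratio. Put
\[
C=ab'-a'b,\qquad u=g+p\phi,\qquad v=g-q\phi .
\]
For $F\in\cL$ we have $u,v\geq0$ by \eqref{eq:bds}.

\begin{lemma}\label{lem:score}
Let $F\in\cL$ and $s_1<s_2$. Let $J$ be an open interval on which $D>0$, the
functions $a,b$ are locally Lipschitz, and $g(x-s)>0$ for all $s\in[s_1,s_2]$.
Suppose that, for each such $s$,
\[
Q:=C+u(a^2-a'-ab-\phi a)+v(b^2+b'-ab+\phi b)\geq0\quad\text{a.e. on }J.
\]
Then the ratio of the densities of $Y_{s_2}$ and $Y_{s_1}$ is increasing on $J$.
\end{lemma}

\begin{proof}
Let $W=b-a+\phi$. Then $\partial M/\partial s=gW$ a.e., so the logarithm of the
ratio is $\int_{s_1}^{s_2}\sigma\,ds$ with $\sigma=gW/M$. As a function of $x$,
$\sigma$ is right-continuous and locally of bounded variation. From $g'=-\phi g$
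and $M'=-gW+pa'+qb'$ we get the identity of measures
\[
d\sigma=\frac gM\,d\phi+\frac g{M^2}
\bigl\{b'(M-qW)-a'(M+pW)+W(gW-\phi M)\bigr\}\,dx .
\]
Now $M-qW=a+v$, $M+pW=b+u$ and $gW-\phi M=vb-ua$, so the expression in braces is
$Q$. Since $d\phi\geq0$, the function $\sigma$ is increasing in $x$.
\end{proof}

Our first theorem concerns a component placed in parallel with a subsystem of a
different distribution, as in Theorem 4.7 of \citet{KT}. We write $\psi_A,\phi_A$
for the functions $\psi,\phi$ formed from $g_A$.

\begin{theorem}\label{th:par}
Let $F\in\cL$. Suppose that $g_A$ is positive and locally Lipschitz on
$(l,\infty)$, where $l\geq-\infty$, and vanishes elsewhere. Then $\max\{A,Z+s\}$ is
lr-increasing if and only if $\gamma_F<\infty$ and
\[
2\psi_A+\phi_A\geq\gamma_F\quad\text{a.e. on }(l,\infty).
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_F$. Here $b=0$ and $a=\psi_A$, so by \eqref{eq:der} the stated
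inequality is equivalent to
\begin{equation}\label{eq:par}
a^2-a'-\gamma a\geq0 .
\end{equation}
Since $R_+'=\gamma e^{-\gamma x}(a^2-a'-\gamma a)/a^2$, necessity follows from
Lemma \ref{lem:nec}.

Conversely, let $z_0\geq-\infty$ be the left endpoint of the support of $Z$. Given
$s_1<s_2$, take $J=(\max\{l,z_0+s_2\},\infty)$. On $J$,
\[
Q=u(a^2-a'-\phi a)\geq ua(\gamma-\phi)\geq0 .
\]
As $Y_{s_2}$ has no mass to the left of $J$, Lemma \ref{lem:score} gives
$Y_{s_1}\leq_{lr}Y_{s_2}$.
\end{proof}

Next we treat a component that is neither in parallel nor in series with the rest.

\begin{theorem}\label{th:one}
Let $F\in\cL$. Suppose that $g_A,g_B$ are positive and locally Lipschitz on
$\mathbb R$, and that $D>0$ on $\mathbb R$. Then $Y_s$ is lr-increasing if and only
if $\gamma=\gamma_F$ and $\delta=\delta_F$ are finite,
\[
R_+(x)=e^{-\gamma x}\frac{\gamma+b-a}{a}\ \text{ is increasing, and }\
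R_-(x)=e^{\delta x}\frac{\delta+a-b}{b}\ \text{ is decreasing.}
\]
\end{theorem}

\begin{proof}
Reflection replaces $(A,B,Z)$ by $(-B,-A,-Z)$ and $R_+(x)$ by $R_-(-x)$. Necessity
therefore follows from two applications of Lemma \ref{lem:nec}.

Conversely, assume the conditions. Both indices are finite, so $g>0$ on
$\mathbb R$. Almost everywhere,
\begin{align}
Q_+&:=C+\gamma(a^2-a'-ab-\gamma a)=a^2e^{\gamma x}R_+'\geq0,\label{eq:Qplus}\\
Q_-&:=C+\delta(b^2+b'-ab-\delta b)=-b^2e^{-\delta x}R_-'\geq0.\notag
\end{align}
The quantity $Q$ of Lemma \ref{lem:score} can be written as
\begin{equation}\label{eq:split}
Q=\frac u\gamma\,Q_++\frac v\delta\,Q_-
+\Bigl(1-\frac u\gamma-\frac v\delta\Bigr)C+ua(\gamma-\phi)+vb(\delta+\phi).
\end{equation}
By \eqref{eq:bds}, only the middle term needs attention. The identity
\[
\Bigl(1+\frac b\gamma+\frac a\delta\Bigr)C
=\frac b\gamma\,Q_++\frac a\delta\,Q_-+(\gamma+\delta)ab
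\]
shows that $C\geq0$. Moreover,
\[
\delta u+\gamma v=(\gamma+\delta)g+(\delta p-\gamma q)\phi .
\]
If $\delta p\geq\gamma q$, insert the bounds $g\leq\gamma q$ and $\phi\leq\gamma$.
Otherwise, insert $g\leq\delta p$ and $\phi\geq-\delta$. In both cases we obtain
$\delta u+\gamma v\leq\gamma\delta$. Every term of \eqref{eq:split} is thus
nonnegative, and Lemma \ref{lem:score} applies with $J=\mathbb R$.
\end{proof}

Note that, in both theorems, a baseline $F\in\cL$ enters the criterion only through
its indices.

\section{Likelihood ratio ordering results for coherent systems}\label{sec:sys}

We first verify the conditions of Theorem \ref{th:one} when $A$ and $B$ are
consecutive order statistics. The weaker inequality $C\geq0$ then says that
$A\leq_{lr}B$, which \citet{BK} proved for independent variables that are
themselves likelihood ratio ordered. We need a quantitative bound, and we obtain
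it from the covariances of rejective sampling \citep{Hajek}.

\begin{lemma}\label{lem:os}
Let $Z_1,\ldots,Z_N$ be the logarithms of independent lifetimes with distributions
in $\cP_\gamma\cap\cS_\gamma$. Let $A=Z_{m:N}$ and $B=Z_{m+1:N}$, where
$1\leq m<N$. Then, with $\delta=\gamma$, the function $R_+$ is increasing and $R_-$
is decreasing.
\end{lemma}

\begin{proof}
By reflection it suffices to treat $R_+$, and by a power transformation we may take
$\gamma=1$. For functions $y,z$ of $x$ put $[y,z]=yz'-y'z-yz$. This form is
bilinear, and $[cy,cz]=c^2[y,z]$ for any locally Lipschitz function $c$. By
\eqref{eq:Qplus} we must show that
\[
Q_+=[a,b]+(a^2-a'-a)\geq0\quad\text{a.e.}
\]

\emph{Step 1: notation.} Let a subscript $i$ refer to $Z_i$, and define
\[
w_i=p_i/q_i,\qquad \theta_i=2\psi_i+\phi_i-1,\qquad \eps_i=\psi_i+\mu_i-1 .
\]
By hypothesis, $\theta_i\geq0$ and $0<\psi_i,\mu_i\leq1$. Adding the inequalities
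that define $\cP_1$ and $\cS_1$ gives $\eps_i\geq0$. Also,
\[
\mu_i=\psi_iw_i,\qquad w_i'=(1+\eps_i)w_i,\qquad
\nu_i:=\mu_i'/\mu_i=\eps_i+\psi_i-\theta_i .
\]
Let $e_k$ be the $k$th elementary symmetric polynomial in the $w_i$, with $e_0=1$
and $e_k=0$ when $k$ is out of range. Superscripts indicate omitted variables. The
usual formulas for order statistics give $D=e_m\prod_iq_i$ and
\[
a=\frac1{e_m}\sum_ia_i,\qquad b=\frac1{e_m}\sum_ib_i,\qquad\text{where}\quad
a_i=\mu_ie^{i}_{m-1},\quad b_i=\mu_ie^{i}_m .
\]
For $i\neq j$ set
\[
\Delta_{ij}=(e^{ij}_{m-1})^2-e^{ij}_{m-2}e^{ij}_m,\qquad
c_{ij}=w_iw_j\Delta_{ij}/e_m^2 .
\]
Then $c_{ij}=c_{ji}\geq0$ by Newton's inequalities. Below, $\sum_{i\neq j}$ runs
over ordered pairs.

\emph{Step 2: a bound for $[a,b]$.} Euler's identity gives
$e_k'=ke_k+\sum_j\eps_jw_je^j_{k-1}$. Together with $e_k=e_k^j+w_je^j_{k-1}$, this
yields
\begin{equation}\label{eq:euler}
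[e_{k-1},e_k]=\sum_j\eps_jw_j\bigl\{(e^j_{k-1})^2-e^j_{k-2}e^j_k\bigr\}\geq0 .
\end{equation}
The same holds for any subset of the variables. In particular,
\begin{equation}\label{eq:diag}
[a_i,b_i]=\mu_i^2\sum_{j:\,j\neq i}\eps_jw_j\Delta_{ij}
=e_m^2\sum_{j:\,j\neq i}c_{ij}\psi_i\mu_i\eps_j .
\end{equation}
Now fix $i\neq j$, and write $E_0,E_1,E_2$ for
$e^{ij}_{m-2},e^{ij}_{m-1},e^{ij}_m$. Then $E_1>0$ and
\[
a_i=\mu_iE_1(1+w_jE_0/E_1),\qquad b_j=\mu_jE_1(w_i+E_2/E_1).
\]
By \eqref{eq:euler}, $(E_0/E_1)'\leq-E_0/E_1$ and $(E_2/E_1)'\geq E_2/E_1$.
Therefore
\[
\frac{b_j'}{b_j}-\frac{a_i'}{a_i}-1\geq\nu_j-\nu_i
+\frac{\eps_iw_iE_1}{E_2+w_iE_1}-\frac{\eps_jw_jE_0}{E_1+w_jE_0}.
\]
Multiplying by $a_ib_j/(\mu_i\mu_j)$, we get
\begin{align*}
\frac{[a_i,b_j]}{\mu_i\mu_j}\geq{}&(\nu_j-\nu_i)(E_1+w_jE_0)(E_2+w_iE_1)\\
&+\eps_iw_iE_1(E_1+w_jE_0)-\eps_jw_jE_0(E_2+w_iE_1).
\end{align*}
Adding the same inequality with $i$ and $j$ interchanged gives
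\[
[a_i,b_j]+[a_j,b_i]\geq\mu_i\mu_j\Delta_{ij}
\bigl\{w_i(\nu_j-\nu_i+\eps_i)+w_j(\nu_i-\nu_j+\eps_j)\bigr\}.
\]
Since $\mu_i\mu_j\Delta_{ij}w_i=e_m^2c_{ij}\mu_i\psi_j$, this and \eqref{eq:diag}
imply
\begin{equation}\label{eq:first}
[a,b]\geq\sum_{i\neq j}c_{ij}\bigl\{\psi_i\mu_i\eps_j
+\mu_i\psi_j(\theta_i-\theta_j+\eps_j+\psi_j-\psi_i)\bigr\}.
\end{equation}

\emph{Step 3: a bound for $a^2-a'-a$.} Choose an $m$-element subset $S$ of
$\{1,\ldots,N\}$ with probability $\prod_{i\in S}w_i/e_m$. Let $\xi_i$ be the
indicator of $i\in S$, and let $\pi_i=\mathbb E\xi_i=w_ie^i_{m-1}/e_m$. Then
$a=\sum_i\pi_i\psi_i$. For $i\neq j$ we have
$\mathbb E\xi_i\xi_j=w_iw_jE_0/e_m$ and $e_m=E_2+(w_i+w_j)E_1+w_iw_jE_0$. It
follows that $\operatorname{Cov}(\xi_i,\xi_j)=-c_{ij}$, and in particular
$\pi_i\pi_j\geq c_{ij}$. As $\sum_j\xi_j$ is constant,
\begin{gather*}
\sum_{j:\,j\neq i}c_{ij}=\pi_i(1-\pi_i)\leq\pi_i,\\
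\pi_i'=\sum_j(1+\eps_j)\operatorname{Cov}(\xi_i,\xi_j)
=\sum_{j:\,j\neq i}c_{ij}(\eps_i-\eps_j).
\end{gather*}
By \eqref{eq:der}, $-\psi_i'-\psi_i=\psi_i(\theta_i-\psi_i)$. Hence
\begin{align}
a^2-a'-a={}&\sum_i\pi_i\psi_i\theta_i-\sum_i\pi_i(1-\pi_i)\psi_i^2
+\sum_{i\neq j}\pi_i\pi_j\psi_i\psi_j-\sum_i\psi_i\pi_i'\notag\\
\geq{}&\sum_{i\neq j}c_{ij}\,\psi_i(\theta_i-\psi_i+\psi_j+\eps_j-\eps_i).
\label{eq:second}
\end{align}

\emph{Step 4: the sum.} Adding \eqref{eq:first} and \eqref{eq:second}, we obtain
$Q_+\geq\sum_{i\neq j}c_{ij}K_{ij}$, where $K_{ij}$ is the sum of the two
coefficients of $c_{ij}$. Put
\[
L_{ij}=\theta_i\bigl\{\mu_i\psi_j+\psi_i(1-\mu_j)\bigr\}
+2\eps_j\psi_i(1+\eps_i-\psi_j),
\]
which is nonnegative by Step 1. Using $\mu_i=1+\eps_i-\psi_i$, we find
\begin{align*}
K_{ij}-L_{ij}={}&\theta_i\psi_i\mu_j-\theta_j\psi_j\mu_i+\eps_j\psi_j-\eps_i\psi_i\\
&+(\psi_j-\psi_i)(\psi_i+\psi_j-\psi_i\psi_j+\eps_i\eps_j+\eps_i\psi_j+\eps_j\psi_i).
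\end{align*}
This is antisymmetric in $i$ and $j$, while $c_{ij}$ is symmetric. Therefore
$Q_+\geq\sum_{i\neq j}c_{ij}L_{ij}\geq0$.
\end{proof}

The next lemma is combinatorial. Excluded-minor descriptions of related classes
appear in \citet{Ding}, and this one may well be folklore, but we include a proof.
We write $\vee$ for maximum and $\wedge$ for minimum.

\begin{lemma}\label{lem:minor}
A coherent system with no minor of the form $x\vee(y\wedge z)$ or
$x\wedge(y\vee z)$ is a $k$-out-of-$n$ system.
\end{lemma}

\begin{proof}
Suppose that $\tau$ has no such minor and is not symmetric. For $i\neq j$ and
$U\subseteq\{1,\ldots,n\}\setminus\{i,j\}$, let $\tau_U(x_i,x_j)$ be the function
obtained when, of the other components, exactly those in $U$ work. Some
transposition changes $\tau$, so we can fix $i,j$ such that $\tau_U=x_i$ for some
$U$.

For any such $U$ and $l\notin U\cup\{i,j\}$, the function $\tau_{U\cup\{l\}}$ is
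$x_i$ or $1$. Indeed, the only other possibility is $x_i\vee x_j$, which gives the
minor $x_i\vee(x_j\wedge x_l)$. Dually, $\tau_{U\setminus\{k\}}$ is $x_i$ or $0$
for $k\in U$.

Since $j$ is relevant, some $\tau_V$ depends on $x_j$. Choose such a $V$, and a $U$
with $\tau_U=x_i$, so that $|U\triangle V|$ is minimal. By minimality,
\[
\tau_{U\cup\{l\}}=1\ \text{ for }l\in V\setminus U,\qquad
\tau_{U\setminus\{k\}}=0\ \text{ for }k\in U\setminus V .
\]
As $U\neq V$ and $\tau_V$ is not constant, neither of $U,V$ contains the other.
Take $k\in U\setminus V$ and $l\in V\setminus U$. Minimality also gives
$\tau_{(U\setminus\{k\})\cup\{l\}}\neq x_i$, so this function is constant in $x_i$
for some value of $x_j$. Fix that value, leave $x_i,x_k,x_l$ free, and fix the
remaining states according to $U$. The resulting minor is
$x_k\wedge(x_i\vee x_l)$ if the constant is $0$, and $x_l\vee(x_i\wedge x_k)$ if it
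is $1$. Both are excluded.
\end{proof}

We can now state the main result. It assumes no smoothness of the densities.

\begin{theorem}\label{th:main}
Let $n\geq2$, and let $X_i\sim F_i(\lambda_it)$, $i=1,\ldots,n$, be independent,
with each $F_i$ absolutely continuous on $(0,\infty)$. A coherent system of these
components is lr-monotone if and only if, for some $\gamma\in(0,\infty)$, one of
the following holds:
\begin{itemize}
\item[a)] its lifetime is $X_{n:n}$ and every $F_i$ belongs to $\cP_\gamma$;
\item[b)] its lifetime is $X_{1:n}$ and every $F_i$ belongs to $\cS_\gamma$;
\item[c)] its lifetime is $X_{k:n}$ with $1<k<n$, and every $F_i$ belongs to
$\cP_\gamma\cap\cS_\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By transitivity we may change one parameter at a time, say
$\lambda_1$. In case a), take $A=\max_{j\geq2}\log X_j$. Then
$a=\sum_{j\geq2}\psi_j$, and $a^2\geq\sum_{j\geq2}\psi_j^2$ gives
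\[
a^2-a'-\gamma a\geq\sum_{j\geq2}\psi_j(2\psi_j+\phi_j-\gamma)\geq0 .
\]
This is \eqref{eq:par}, so Theorem \ref{th:par} applies. Case b) follows by
reflection. In case c), $A$ and $B$ are the $(k-1)$th and $k$th order statistics of
$\log X_2,\ldots,\log X_n$, and the result follows from Lemma \ref{lem:os} and
Theorem \ref{th:one}.

\emph{Necessity.} Letting $\lambda_j\to0$ makes $X_j$ tend to $\infty$, and letting
$\lambda_j\to\infty$ makes it tend to $0$. Since the order is preserved under weak
limits, every minor of an lr-monotone system is lr-monotone. Each single component
is a minor, so every $F_i$ belongs to $\cL$.

Suppose that $X_i\vee X_j$ is a minor. Lemma \ref{lem:nec}, applied to each of the
two components with $J$ the interior of the support of the other log-lifetime,
shows that their upper indices $\gamma_i,\gamma_j$ are finite. Both supports are
thus unbounded above, and Theorem \ref{th:par} gives
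\[
2\psi_j+\phi_j\geq\gamma_i,\qquad 2\psi_i+\phi_i\geq\gamma_j .
\]
These inequalities hold throughout the interiors of the supports, by
right-continuity. Letting $x\to\infty$ and using \eqref{eq:bds}, we get
$\gamma_i=\gamma_j$. Hence $F_i$ and $F_j$ belong to a common class $\cP_\gamma$.
By reflection, if $X_i\wedge X_j$ is a minor, they belong to a common class
$\cS_\delta$.

Next suppose that $T=X_1\vee(X_2\wedge X_3)$ is a minor. Then so are $X_1\vee X_2$
and $X_1\vee X_3$, and the three components have the same finite upper index
$\gamma$. Letting $\lambda_2\to\infty$ shows that $X_1\leq_{lr}T$. Therefore
\[
\frac{P(\log T>x)}{q_1(x)}-1=\frac{p_1(x)q_2(x)q_3(x)}{q_1(x)}
\]
is increasing. It is positive for large $x$, yet it tends to $0$ because
$x^{-1}\log q_i(x)\to-\gamma$ for $i=1,2,3$. This contradiction excludes the minor,
and reflection excludes $X_1\wedge(X_2\vee X_3)$. By Lemma \ref{lem:minor}, the
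system lifetime is $X_{k:n}$ for some $k$.

If $k>1$, every $X_i\vee X_j$ is a minor, so all baselines lie in one class
$\cP_\gamma$. If $k<n$, they likewise lie in one class $\cS_\delta$. When both
hold, adding the two defining inequalities gives $2(\psi_i+\mu_i)\geq\gamma+\delta$
on $\mathbb R$. The left side tends to $2\gamma$ at $+\infty$ and to $2\delta$ at
$-\infty$. Hence $\gamma=\delta$.
\end{proof}

Applying the theorem, together with the last step of its proof, to a common
baseline gives the following consequence.

\begin{corollary}
Let all components have the same absolutely continuous baseline $F$. The following
statements are equivalent:
\begin{itemize}
\item[a)] $X_{1:2}$ and $X_{2:2}$ are lr-monotone;
\item[b)] $X_{k:n}$ is lr-monotone for one pair $(k,n)$ with $1<k<n$;
\item[c)] $X_{k:n}$ is lr-monotone for all $1\leq k\leq n$;
\item[d)] $F\in\cP_\gamma\cap\cS_\gamma$ for some $\gamma\in(0,\infty)$.
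\end{itemize}
\end{corollary}

\section{Generalized beta and generalized gamma baselines}\label{sec:app}

We first consider the generalized beta distribution of the second kind, whose
density is
\begin{equation}\label{eq:gb}
f(t)\propto t^{\beta\alpha_1-1}(1+t^\beta)^{-\alpha_1-\alpha_2},\qquad t>0,
\end{equation}
with $\beta,\alpha_1,\alpha_2>0$.

\begin{corollary}
Let $n\geq2$ components have the common baseline \eqref{eq:gb}. Then $X_{n:n}$ is
lr-monotone if and only if $\alpha_2\leq\min(\alpha_1,1)$, and $X_{1:n}$ is
lr-monotone if and only if $\alpha_1\leq\min(\alpha_2,1)$. For $1<k<n$, $X_{k:n}$
is lr-monotone if and only if $\alpha_1=\alpha_2\leq1$.
\end{corollary}

\begin{proof}
By a power transformation, take $\beta=1$. With $y=t/(1+t)$ we have
$g\propto y^{\alpha_1}(1-y)^{\alpha_2}$ and
$\phi=\alpha_2-(\alpha_1+\alpha_2)(1-y)$. Thus $F\in\cL$, and l'H\^opital's rule
gives $\gamma_F=\alpha_2$ and $\delta_F=\alpha_1$. The inequality
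$2\psi+\phi\geq\alpha_2$ reads
\[
(\alpha_1+\alpha_2)\int_0^yz^{\alpha_1-1}(1-z)^{\alpha_2-1}\,dz
\leq2y^{\alpha_1}(1-y)^{\alpha_2-1},\qquad0<y<1 .
\]
Letting $y\to0$ forces $\alpha_2\leq\alpha_1$, and letting $y\to1$ forces
$\alpha_2\leq1$. Under these two conditions the inequality holds, since the
integral is at most $y^{\alpha_1}(1-y)^{\alpha_2-1}/\alpha_1$. Reflection
interchanges $\alpha_1$ and $\alpha_2$, and Theorem \ref{th:main} completes the
proof.
\end{proof}

All order statistics are therefore lr-monotone for the log-logistic distribution
($\alpha_1=\alpha_2=1$) and the half-Cauchy distribution ($\beta=2$,
$\alpha_1=\alpha_2=1/2$). The half-Cauchy distribution and the log-logistic
distribution with $\beta=1$ both lie in $\cP_1\cap\cS_1$, so they may also be mixed
in one system.

The main example of \citet{KT} is the generalized gamma distribution
$GG(\beta,\alpha)$, with density proportional to $t^{\alpha-1}e^{-t^\beta}$, where
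$\beta,\alpha>0$.

\begin{corollary}
A coherent system of $n\geq2$ components with common baseline $GG(\beta,\alpha)$ is
lr-monotone if and only if it is a series system and $\alpha\leq\beta$.
\end{corollary}

\begin{proof}
The variable $X^\beta$ is gamma with shape $\kappa=\alpha/\beta$, and for this
distribution $\phi=t-\kappa$. It lies in $\cL$, with upper index $\infty$ and lower
index $\kappa$. Only case b) of Theorem \ref{th:main} is therefore possible. The
inequality $2\mu-\phi\geq\kappa$ says that the gamma hazard rate is at least $1/2$.
This hazard rate is at least $1$ if $\kappa\leq1$, and tends to $0$ at the origin
if $\kappa>1$.
\end{proof}

Finally, we return to assumption \eqref{eq:min}. The next theorem applies to every
generalized gamma distribution and to the lognormal distribution.

\begin{theorem}\label{th:light}
Let $F\in\cL$ have a positive density on $(0,\infty)$ and $\gamma_F=\infty$. Fix
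$0<\lambda_1^*<\lambda_1$. Let $X_{k:n}$ and $X^*_{k:n}$, $n\geq2$, come from the
scale model with baseline $F$ and parameters
$(\lambda_1,\lambda_2,\ldots,\lambda_n)$ and
$(\lambda_1^*,\lambda_2,\ldots,\lambda_n)$, respectively.
\begin{itemize}
\item[a)] If $X_{n:n}\leq_{lr}X^*_{n:n}$, then
$\lambda_1^*\leq\min(\lambda_2,\ldots,\lambda_n)$.
\item[b)] There exist $n$ and $\lambda_2,\ldots,\lambda_n>\lambda_1$ for which
$X_{n-1:n}\leq_{lr}X^*_{n-1:n}$ fails.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\mu\to\infty$, we have $\bar F(ct)/\bar F(t)\to0$ as $t\to\infty$ for every
$c>1$.

a) Suppose that $\lambda_j<\lambda_1^*$ for some $j\geq2$. The survival functions
of both maxima are then asymptotically equivalent to that of $\max_{j\geq2}X_j$.
The increasing ratio $P(X^*_{n:n}>t)/P(X_{n:n}>t)$ thus tends to $1$ at both $0$
and $\infty$, so it is constant. This contradicts
$F(\lambda_1^*t)<F(\lambda_1t)$.

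b) Suppose that the ordering always holds. Let the subscripts $1,*,2$ refer to the
log-lifetimes with parameters $\lambda_1,\lambda_1^*,\lambda_2$, and write $w=p/q$.
As $\mu$ is increasing and unbounded, we can fix $x$ with $\mu_1(x)>\mu_*(x)$. Fix
also $\lambda_2>\lambda_1$ and $\rho>0$. For large $N$, take $n=N+2$ and
$\lambda_3=\cdots=\lambda_n=\Lambda_N$, where $N\bar F(\Lambda_Ne^x)=\rho$. Then
$\Lambda_N\to\infty$.

The number of these last $N$ log-lifetimes that exceed $x$ converges in
distribution to a Poisson variable $\Pi$ with mean $\rho$. The number exceeding any
fixed $y>x$ tends to $0$ in probability. For $Y=\log X_{n-1:n}$ it follows that
$P(Y>y)\to q_1(y)q_2(y)$ when $y>x$, while
\[
P(Y>x)\to q_1q_2+(p_1q_2+q_1p_2)P(\Pi\geq1)+p_1p_2P(\Pi\geq2),
\]
with the functions evaluated at $x$. The same holds for $\log X^*_{n-1:n}$, with
$*$ in place of $1$.

Insert these limits in \eqref{eq:int} and let $y\downarrow x$. Then divide by $z-x$
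and let $z\downarrow x$. Lastly, divide by $\rho$ and let $\rho\downarrow0$. After
cancelling $q_1q_*q_2^2$, we obtain
\[
(\mu_1+\mu_2)(w_*+w_2)\leq(w_1+w_2)(\mu_*+\mu_2).
\]
Since $\mu_2=\psi_2w_2$, this is
\[
\mu_1-\mu_*\leq(w_1-w_*)\psi_2+(w_1\mu_*-w_*\mu_1)/w_2 .
\]
As $\lambda_2\to\infty$ we have $\psi_2\to0$ and $w_2\to\infty$. Hence
$\mu_1\leq\mu_*$, contrary to the choice of $x$.
\end{proof}

Part a) with $n=2$ shows that, for generalized gamma baselines and
$\lambda_1^*<\lambda_1$, assumption \eqref{eq:min} is necessary for the conclusion
of Theorem 4.2 of \citet{KT}. Part b) shows that, even with exponential lifetimes,
improving the best component of a $2$-out-of-$n$ system need not improve the system
in the likelihood ratio order.

\begin{thebibliography}{99}

\bibitem[Bapat and Kochar(1994)]{BK}
Bapat, R. B. and Kochar, S. C. (1994). On likelihood-ratio ordering of order
statistics. \emph{Linear Algebra and its Applications} 199, 281--291.

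\bibitem[Boland et al.(1994)]{BEP}
Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard
rate ordering in reliability and order statistics. \emph{Journal of Applied
Probability} 31, 180--192.

\bibitem[Ding(1993)]{Ding}
Ding, G. (1993). Monotone clutters. \emph{Discrete Mathematics} 119, 67--77.

\bibitem[D\"umbgen and M\"osching(2023)]{DM}
D\"umbgen, L. and M\"osching, A. (2023). On stochastic orders and total positivity.
arXiv:2209.07868.

\bibitem[H\'ajek(1964)]{Hajek}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying
probabilities from a finite population. \emph{Annals of Mathematical Statistics}
35, 1491--1523.

\bibitem[Kochar and Torrado(2015)]{KT}
Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order
statistics in the scale model. \emph{Communications in Statistics -- Theory and
Methods} 44, 4132--4143. arXiv:1506.03258.

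\bibitem[Kundu et al.(2016)]{KHN}
Kundu, P., Hazra, N. K. and Nanda, A. K. (2016). Reliability study of series and
parallel systems of heterogeneous component lifetimes under proportional odds
model. arXiv:1612.00571.

\bibitem[Lillo et al.(2001)]{LNS}
Lillo, R. E., Nanda, A. K. and Shaked, M. (2001). Preservation of some likelihood
ratio stochastic orders by order statistics. \emph{Statistics and Probability
Letters} 51, 111--119.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New
York.

\bibitem[Wang(2018)]{Wang}
Wang, J. (2018). Likelihood ratio ordering of parallel systems with heterogeneous
scaled components. \emph{Probability in the Engineering and Informational Sciences}
32, 460--468.

\end{thebibliography}

\end{document}
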